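\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cK}{{\cal K}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cV}{{\cal V}}

\begin{document}

\title{A short proof of the strong law of large numbers forced by the Bayesian logistic betting strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kumon, Li, Takemura and Takeuchi \cite{kltt} on the rate of the strong law of large numbers that a Bayesian logistic strategy weakly forces in the probability forecasting game with side information. The proof uses Taylor's formula for the exponential function and the volume of one ellipsoid. It needs no preliminary law of large numbers, no maximum likelihood estimate and no Laplace approximation. It also works under a weaker condition on the side information.
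\end{abstract}

\noindent
{\it Keywords and phrases:} \
capital process,
game-theoretic probability,
method of mixtures,
probability forecasting,
self-normalized sum.

\section{Introduction}
\label{sec:intro}

This paper concerns testing probability forecasts of binary events by betting against them, in the sense of Shafer and Vovk \cite{sv}. Suppose that an agency announces a chance of rain every day. If its errors are related to something known beforehand, such as the previous day's weather, a bettor should be able to profit. How large must the errors be for this to happen?

Kumon, Li, Takemura and Takeuchi \cite{kltt} answered this question for a Bayesian mixture of logistic models. Let $\cS_n$ be the sum of the forecast errors weighted by the side information, and let $\cV_n$ be its variance matrix according to the forecasts. Their main result (Theorem 4.2 of \cite{kltt}) says that, under regularity conditions, the bettor's capital is unbounded unless
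\[
\limsup_n \frac{\cS_n'\cV_n^{-1}\cS_n}{\log\det\cV_n}\le 1 .
\]
The capital is an integral over the parameter of the model, and they evaluate it near the maximum of the integrand. This takes four steps: a compactness argument for $\cV_n^{-1}\cS_n\to0$, a bound on the maximum likelihood estimate, a Legendre transformation for the value of the maximum, and the Laplace method. We know of no other proof of their theorem.

Our observation is that the maximum need not be located. We integrate over an ellipsoid in the direction of $\cV_n^{-1}\cS_n$, at distance about $\sqrt{\log\det\cV_n}$ from the origin in the metric given by $\cV_n$. This ellipsoid shrinks to the origin however large $\cS_n$ is, so nothing has to be known about $\cS_n$ in advance. Its volume times a lower bound for the integrand already gives the constant $1$.

The ingredients come from earlier work. Mixtures of exponential martingales go back to Robbins \cite{robbins}, and the log-determinant appears in de la Pe\~na, Klass and Lai \cite{dkl}. Bounding a mixture by its part over a small set is familiar from universal portfolios (Blum and Kalai \cite{bk}). Sato, Miyabe and Takemura \cite{smt} use this device for a scalar analogue of the theorem in another game. They too prove the usual strong law first and then integrate near the maximizer. In several dimensions the closest work is that of Ziemann \cite{ziemann}, extended by Chugg and Ramdas \cite{cr}. Ziemann derives a tail bound from the variational formula for relative entropy, applied to the uniform distribution on an ellipsoid centered at a shrunken least squares estimate. His bound contains a correction factor, which disappears once that estimate is known to be small. A point of prescribed length in the direction of such an estimate is used by Faury et al.\ \cite{faury}, with a length fixed by a regularization parameter. What we add is the choice of the length $\sqrt{\log\det\cV_n}$, and the fact that with this choice the crudest estimate of the integral proves the whole theorem.

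The paper is arranged as follows. Section \ref{sec:formulation} recalls the game and Section \ref{sec:strategy} recalls the strategy. The entire proof is in Section \ref{subsec:main}. Sections \ref{subsec:further} and \ref{subsec:prior} contain supplements on which the proof does not depend. Section \ref{sec:summary} has some closing remarks.

\section{Formulation of the game and the regularity conditions}
\label{sec:formulation}

We use the game and the notation of \cite{kltt}. Vectors are columns, a prime denotes transposition and $\Vert\cdot\Vert$ is the Euclidean norm.

\begin{quote}
{\sc Binary Probability Forecasting With Side Information} (BPFSI)\\
Skeptic starts with the capital $\cK_0=1$. In round $n=1,2,\dots$:\\
\hspace*{5mm} Forecaster chooses a price $p_n\in(0,1)$ and a vector $c_n\in\mathbb{R}^d$.\\
\hspace*{5mm} Skeptic chooses a stake $M_n\in\mathbb{R}$.\\
\hspace*{5mm} Reality chooses an outcome $x_n\in\{0,1\}$.\\
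\hspace*{5mm} The capital becomes $\cK_n=\cK_{n-1}+M_n(x_n-p_n)$.
\end{quote}
Put
\[
\cS_n=\sum_{i=1}^n (x_i-p_i)c_i,\qquad \cV_n=\sum_{i=1}^n p_i(1-p_i)c_ic_i' ,
\]
and write $\lambda_{\min,n}$ and $\lambda_{\max,n}$ for the extreme eigenvalues of $\cV_n$.

A {\em path} is a sequence $p_1c_1x_1p_2c_2x_2\dots$, and an {\em event} is a set of paths. A strategy of Skeptic {\em weakly forces} $E\Rightarrow F$ if its capital is non-negative on all paths and unbounded on every path in $E\setminus F$.

The regularity event $E_1$ of \cite{kltt} consists of the paths satisfying
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[i)] $\lambda_{\min,n}\to\infty$,
\item[ii)] $\lambda_{\max,n}=O(\lambda_{\min,n})$,
\item[iii)] $L:=\sup_n\Vert c_n\Vert<\infty$.
\end{itemize}
Let $E_0$ be the event obtained on replacing ii) by
\begin{itemize}
\item[ii$'$)] $\log\lambda_{\max,n}=o(\lambda_{\min,n})$.
\end{itemize}
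Clearly $E_1\subset E_0$. Condition ii$'$) is that of Lai and Wei \cite{lw} for stochastic regression. It is used in \cite{sos} to obtain the same rate with a different game and strategy. The bound $L$ and the constants in $O(\cdot)$ may depend on the path.

\section{Bayesian logistic strategy and its capital process}
\label{sec:strategy}

For $\theta\in\mathbb{R}^d$, the logistic strategy is the Kelly bet of a Skeptic who adds $\theta'c_n$ to Forecaster's log odds. Its stake and its capital are
\begin{equation}
\label{eq:capital}
M_n^\theta=\cK_{n-1}^\theta\,\frac{e^{\theta'c_n}-1}{1-p_n+p_ne^{\theta'c_n}},
\qquad
\cK_n^\theta=\prod_{i=1}^n\frac{e^{\theta'c_ix_i}}{1-p_i+p_ie^{\theta'c_i}} .
\end{equation}
The second formula follows from the first by checking the cases $x_n=0,1$. For a given path and a given $n$, both are bounded in $\theta$. The Bayesian logistic strategy with a prior density $\pi$ stakes $\int M_n^\theta\pi(\theta)d\theta$, so that its capital is
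\[
\cK_n^\pi=\int_{\mathbb{R}^d}\cK_n^\theta\,\pi(\theta)d\theta>0 .
\]

We say that $\pi$ {\em supports a neighborhood of the origin} if, for some $m,\delta>0$,
\begin{equation}
\label{eq:prior}
\pi(\theta)\ge m\qquad\text{whenever }\Vert\theta\Vert\le\delta .
\end{equation}
This holds in particular if $\pi$ is positive and continuous at the origin, as in the standard Laplace method invoked in \cite{kltt}. The definition in \cite{kltt} says only that $\pi$ is positive near the origin. Some reading such as \eqref{eq:prior} is unavoidable: Section \ref{subsec:prior} shows that pointwise positivity alone would make the theorem false.

\section{Weak forcing by the Bayesian logistic strategy}
\label{sec:forcing}

We first prove the main theorem and then add two supplements.

\subsection{Weak forcing of the rate of the strong law of large numbers}
\label{subsec:main}

Since $E_1\subset E_0$, the following statement contains Theorem 4.2 of \cite{kltt}.

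\begin{theorem}
\label{thm:main}
In BPFSI, every Bayesian logistic strategy whose prior supports a neighborhood of the origin weakly forces
\[
E_0\ \Rightarrow\ \limsup_n\frac{\cS_n'\cV_n^{-1}\cS_n}{\log\det\cV_n}\le1 .
\]
\end{theorem}

\begin{proof}
Fix a path in $E_0$. We first show that for every $\theta$
\begin{equation}
\label{eq:quadratic}
\log\cK_n^\theta\ \ge\ \theta'\cS_n-\tfrac12e^{L\Vert\theta\Vert}\,\theta'\cV_n\theta .
\end{equation}
With $y=\theta'c_i$ and $p=p_i$, the $i$th factor of $\cK_n^\theta$ in \eqref{eq:capital} is $e^{y(x_i-p)}/D$, where
\[
D=pe^{(1-p)y}+(1-p)e^{-py}\ \le\ 1+\tfrac12e^{|y|}\,p(1-p)y^2 .
\]
Here we applied $e^t\le1+t+\frac12e^{|y|}t^2$, valid for $|t|\le|y|$, to both exponentials, and the linear terms canceled. Using $\log D\le D-1$ and $|y|\le L\Vert\theta\Vert$, and summing over $i$, we get \eqref{eq:quadratic}.

For $n$ so large that $\lambda_{\min,n}>1$, put
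\[
s_n=\sqrt{\cS_n'\cV_n^{-1}\cS_n},\qquad
r_n=\sqrt{\log\det\cV_n},\qquad
\rho_n=\frac{r_n+2}{\sqrt{\lambda_{\min,n}}} .
\]
Since $d\log\lambda_{\min,n}\le r_n^2\le d\log\lambda_{\max,n}$, conditions i) and ii$'$) give $r_n\to\infty$ and $\rho_n\to0$. Write $\cV_n^{-1/2}\cS_n=s_nu_n$ with a unit vector $u_n$, and consider the ellipsoid
\[
B_n=\{\cV_n^{-1/2}z\ :\ \Vert z-(r_n+1)u_n\Vert\le1\}.
\]
Its volume is $\omega(\det\cV_n)^{-1/2}=\omega e^{-r_n^2/2}$, where $\omega$ is the volume of the unit ball. Every $\theta=\cV_n^{-1/2}z$ in $B_n$ satisfies
\[
\theta'\cS_n=s_n\,u_n'z\ge r_ns_n,\qquad
\theta'\cV_n\theta=\Vert z\Vert^2\le(r_n+2)^2,\qquad
\Vert\theta\Vert\le\rho_n .
\]
As soon as $\rho_n\le\delta$ we have $\pi\ge m$ on $B_n$. Integrating over $B_n$ only, we obtain from \eqref{eq:quadratic}
\begin{align}
\log\cK_n^\pi
&\ \ge\ \log(m\omega)-\tfrac12r_n^2+r_ns_n-\tfrac12e^{L\rho_n}(r_n+2)^2 \nonumber\\
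&\ =\ r_n^2\Big(\frac{s_n}{r_n}-1+o(1)\Big).
\label{eq:key}
\end{align}
Thus $\cK_n^\pi$ is unbounded if $\limsup_n s_n/r_n>1$.
\end{proof}

Inequality \eqref{eq:quadratic} also occurs in Section 4.1 of \cite{kltt}, where it comes from estimates of derivatives. The derivation above is the usual one for bounds of Bennett's type \cite{bennett}.

\subsection{The usual form and an additive form of the strong law}
\label{subsec:further}

The usual form of the strong law is the first step of the proof in \cite{kltt}. For priors satisfying \eqref{eq:prior} it now becomes a consequence.

\begin{corollary}
The strategies of Theorem \ref{thm:main} weakly force $E_0\Rightarrow\lim_n\cV_n^{-1}\cS_n=0$.
\end{corollary}

\begin{proof}
On a path in $E_0$ with bounded capital we have $s_n=O(r_n)$. Hence
$\Vert\cV_n^{-1}\cS_n\Vert\le s_n/\sqrt{\lambda_{\min,n}}=O(\rho_n)\to0$.
\end{proof}

On the original event $E_1$, averaging over the ellipsoid sharpens the conclusion from a ratio to a difference.

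\begin{proposition}
\label{prop:additive}
The strategies of Theorem \ref{thm:main} weakly force
\[
E_1\ \Rightarrow\ \limsup_n\big(\cS_n'\cV_n^{-1}\cS_n-\log\det\cV_n\big)<\infty .
\]
\end{proposition}

\begin{proof}
Let $\theta=\cV_n^{-1/2}(r_nu_n+w)$ with $w$ uniform on the unit ball. Then $\theta$ is uniform on a translate of $B_n$, and $\Vert\theta\Vert\le\rho_n$. Since $w$ has mean zero, $\theta'\cS_n$ has mean $r_ns_n$ and $\theta'\cV_n\theta$ has mean at most $r_n^2+1$. For large $n$, \eqref{eq:quadratic} and Jensen's inequality give
\[
\log\cK_n^\pi\ \ge\ \log(m\omega)-\tfrac12r_n^2+r_ns_n-\tfrac12e^{L\rho_n}(r_n^2+1).
\]
On $E_1$ we have $r_n^2=O(\log\lambda_{\min,n})$, so $\rho_nr_n^2\to0$ and the right-hand side equals $r_n(s_n-r_n)+O(1)$. If the capital is bounded, then $s_n\le r_n+C/r_n$ for some $C>0$ and all large $n$. Squaring gives the assertion.
\end{proof}

\subsection{The positivity condition on the prior}
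\label{subsec:prior}

The next example justifies our reading \eqref{eq:prior} of the assumption on $\pi$.

\begin{proposition}
For $d=1$ there are a density $\pi$, positive at every point of $[-1,1]$, and a path in $E_1$ on which $\cK_n^\pi$ is bounded while $\cS_n^2/(\cV_n\log\cV_n)\to\infty$.
\end{proposition}

\begin{proof}
Let $\pi(\theta)=Ae^{-1/|\theta|}$ for $0<|\theta|\le1$, where $A$ is the normalizing constant. Let $\pi(0)=1$, and let $\pi=0$ outside $[-1,1]$. Take $p_n=1/2$ and $c_n=1$. Then $\cV_n=n/4$, the path lies in $E_1$, and $\cK_n^\theta=e^{\theta\cS_n}/\cosh^n(\theta/2)$.

Put $f(n)=(n/9)^{2/3}$, and let Reality choose $x_n=1$ exactly when $\cS_{n-1}\le f(n)$. The increments of $f$ lie in $[0,1/2]$, so $|\cS_n-f(n)|\le1/2$ by induction. Hence $\cS_n^2/\cV_n$ is of exact order $n^{1/3}$.

For $t=|\theta|\in(0,1]$ we have $\log\cosh(t/2)\ge\log(1+t^2/8)\ge t^2/9$ and
\[
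\frac{nt^2}{9}+\frac1t\ \ge\ \Big(\frac{nt^2}{9}\Big)^{2/3}\Big(\frac1t\Big)^{1/3}=tf(n).
\]
Therefore $\cK_n^\theta\pi(\theta)\le Ae^{t(|\cS_n|-f(n))}\le A\sqrt e$, and $\cK_n^\pi\le2A\sqrt e$ for all $n$.
\end{proof}

\section{Summary and discussion}
\label{sec:summary}

We derived the main theorem of \cite{kltt} from the single estimate \eqref{eq:key}. This estimate also explains the constant $1$. Parameters at distance $r_n$ from the origin, in the right direction, gain $r_ns_n$ in log capital. They pay about $r_n^2/2$ for variance and another $r_n^2/2$ for their small prior mass. Skeptic therefore wins when $s_n/r_n$ exceeds $1$ by a fixed margin infinitely often.

The theorem describes what a given strategy achieves, and other mixtures achieve more. Priors which diverge at the origin force laws of the iterated logarithm in scalar games (\cite{smt}, \cite{ar}). Janz \cite{janz} obtains an almost sure law of that kind for vector martingales from a different supermartingale. Those results do not bound the capital $\cK_n^\pi$ studied here. In our proof the prior enters only through the mass of one ellipsoid, so it would be natural to try the same argument for logistic strategies with such priors.

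\end{document}
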